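\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}

\title{An $O(n\log\log^* n)$ time algorithm for quadratic resource allocation problems with nested and bounded-treewidth network constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quadratic resource allocation in which the resource must be routed through a network of bounded treewidth. Lower and upper bounds on nested sums of variables form the special case where the network is a path, and the best published time complexity for that case is $O(n\log n)$. We give an exact deterministic algorithm that solves the problem on every network of bounded treewidth in $O(n\log\log^* n)$ time, where $\log^*$ is the iterated logarithm. The result covers two-sided laminar constraints, periodic battery schedules, and the joint scheduling of any fixed number of batteries. It holds for convex piecewise quadratic costs and, if these are strictly convex, also for integer variables. The algorithm divides the network into small blocks and lets each block run its own breakpoint search. We show that the pending question of at least one search can always be settled without evaluating the other searching blocks at new points.
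\end{abstract}

\section{Introduction}

\subsection{Resource allocation problems and energy storage}

Schoot Uiterkamp, Hurink, and Gerards \cite{SHG} study the quadratic resource allocation problem with nested constraints:
\begin{align*}
\text{QRAP-NC:}\quad \min_{x\in\mathbb{R}^n}\ & \sum_{i=1}^n \frac{x_i^2}{2a_i}\\
\text{s.t. } & L_j\le \sum_{i\le j}x_i\le U_j\quad (j<n),\qquad \sum_{i\le n}x_i=R,\qquad l_i\le x_i\le u_i\quad (i\le n),
\end{align*}
where all $a_i$ are positive. Their motivating application is the scheduling of one battery, whose state of charge is a nested sum.

A nested sum can be viewed as the flow on an arc of a path. In this article we replace the path by a directed network $(\cN,\cE)$ without loops:
\begin{align*}
\text{QRAP-NET:}\quad \min_{x,y}\ & \sum_{i\in\cN} f_i(x_i)\\
\text{s.t. } & \sum_{e\text{ leaving }i}y_e-\sum_{e\text{ entering }i}y_e=x_i, && i\in\cN,\\
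& L_e\le y_e\le U_e, && e\in\cE,\\
& l_i\le x_i\le u_i, && i\in\cN.
\end{align*}
All bounds are finite. Each $f_i$ is continuous, convex, and piecewise quadratic on $[l_i,u_i]$, and is given by the ordered list of its pieces. Linear pieces are allowed. The size $N$ of an instance is the total number of nodes, arcs, and pieces. We assume that the underlying undirected graph has bounded treewidth. This includes the following cases.
\begin{enumerate}
\item \emph{Nested constraints.} QRAP-NC is obtained from the path $1\to\dots\to n+1$ by giving arc $(j,j+1)$ the bounds $L_j,U_j$ and fixing $x_{n+1}=-R$.
\item \emph{Laminar constraints.} Lower and upper bounds on the sums over a laminar family are arc bounds in the tree that represents the family.
\item \emph{Periodic schedules.} If the initial state of charge is free but must equal the final one, the path becomes a cycle.
\item \emph{Several batteries.} Suppose that $k$ batteries jointly flatten a load profile $p$. Take a node $i$ with cost $(p_i+x_i)^2$ for each time interval, and a node $(i,\beta)$ for each interval and battery. The arc $i\to(i,\beta)$ carries the energy charged, and the arc $(i,\beta)\to(i+1,\beta)$ carries the state of charge. The values $x_{(i,\beta)}$ are fixed and are zero except for the initial and final charges. The treewidth is at most $k$.
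\end{enumerate}

\subsection{Background and contribution}

Hochbaum and Hong \cite{HH} solve the quadratic problem with upper nested or upper laminar constraints in $O(n\log n)$ time, and treat general networks by parametric maximum flow. Vidal, Gribel, and Jaillet \cite{VGJ} solve the problem with $m$ two-sided nested constraints in $O(n\log m)$ time, for continuous and for integer variables. For QRAP-NC this is $O(n\log n)$, and the main result of \cite{SHG} is a much simpler sequential algorithm with that complexity. For two-sided laminar constraints, the overview in \cite{SGH} records the $O(n^2)$ bound that follows from Tamir's algorithm for series-parallel networks \cite{Tamir}.

The dual of QRAP-NET is a total variation problem. Kolmogorov, Pock, and Rol\'inek \cite{KPR} solve this dual on trees in $O(n\log n)$ time. On paths they need $O(n\log\log n)$ time if its node terms are piecewise linear, and $O(n)$ time if they are purely quadratic. Neither special case contains QRAP-NC, since the bounds $l_i,u_i$ make the dual terms piecewise quadratic. Recently, Berendsohn, Gorbachev, and Kozma \cite{BGK} obtained linear time for unit-time scheduling, which is the analogue with linear costs, binary variables, and upper nested bounds. We know of no published $o(n\log n)$ bound for QRAP-NC.

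Our result lowers the complexity and enlarges the class of constraints at the same time. As in the works above, we count arithmetic operations and comparisons at unit cost. We read $\log z$ as $\max(1,\log_2 z)$.

\begin{theorem}\label{thm_main}
Fix $\omega$. There is a deterministic algorithm that, for every instance of QRAP-NET of treewidth at most $\omega$, finds an optimal solution or detects infeasibility in $O(N\log\log^* N)$ time. If all bounds are integers, the costs are strictly convex, and rounding takes unit time, the same bound holds for the problem with integer variables.
\end{theorem}

In particular, QRAP-NC and the other three cases above (with $k$ fixed) can be solved in $O(n\log\log^* n)$ time.

The algorithm builds on several known ideas. The description of optimal multipliers by a chain of minimum cuts is classical \cite{Fujishige,GGT,HH}. Computing the multipliers of a sparse set of nodes first, and then treating the parts in between, is the plan of the path algorithm in \cite{KPR}. Within a block we use parametric search \cite{Megiddo} with Cole's weights \cite{Cole}. Fern\'andez-Baca and Slutzki \cite{FS}, following Frederickson \cite{Fred91}, showed that such a search can find \emph{one} parameter value in linear time on graphs of bounded treewidth.

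Our problem may have linearly many distinct multipliers, and our main contribution is a way to find $N/\operatorname{polylog}N$ of them together in linear time. We evaluate every block at a trial value of its own choice and draw a conclusion for a block whose trial value is extreme. This principle is familiar from selection in sorted columns \cite{FJ}, where there is a single multiplier. We extend it to networks and maintain the extreme block with a kinetic data structure in the sense of \cite{BGH}.

Section~\ref{sec_prices} reduces QRAP-NET to the computation of prices, and Section~\ref{sec_search} describes the search within one block. Section~\ref{sec_initial} combines these searches into an $O(N\log^*N)$ time algorithm. Section~\ref{sec_fast} accelerates it and proves Theorem~\ref{thm_main}, and Section~\ref{sec_concl} concludes. All hidden constants may depend on $\omega$.

\section{Prices and minimum cuts}\label{sec_prices}

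\subsection{Optimality conditions}

By shifting $y$ and $x$, we may assume that the arc bounds are $0\le y_e\le c_e$. For $S\subseteq\cN$, let $c(S)$ be the total capacity of the arcs entering $S$, and let $x(S):=\sum_{i\in S}x_i$. Every feasible solution satisfies
\begin{equation}\label{eq_slack}
c(S)+x(S)=\sum_{e\text{ entering }S}(c_e-y_e)+\sum_{e\text{ leaving }S}y_e\ \ge\ 0 .
\end{equation}

Let $\phi_i(q)$ be the largest minimizer of $f_i(x)-qx$ on $[l_i,u_i]$. The smallest minimizer is the left limit $\phi_i(q-)$. The function $\phi_i$ is non-decreasing, right-continuous, and piecewise affine, and it can be read off from $f_i$ in linear time. For QRAP-NC it equals $\max(l_i,\min(a_iq,u_i))$. We let both $\phi_i(q)$ and $\phi_i(q-)$ equal $l_i$ at $q=-\infty$ and $u_i$ at $q=+\infty$. Define
\begin{equation}\label{eq_energy}
E(S,q):=c(S)+\sum_{i\in S}\phi_i(q).
\end{equation}
By Lemma~\ref{lemma_basic} below, $E(\cdot,q)$ has an inclusion-wise smallest minimizer $S(q)$, and there are \emph{prices} $\lambda_i\in[-\infty,+\infty]$ with
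\begin{equation}\label{eq_prices}
S(q)=\{i:\lambda_i>q\}\qquad\text{for all }q\in\mathbb{R}.
\end{equation}

\begin{lemma}\label{lemma_opt}
A feasible solution $(x,y)$ is optimal if and only if
\begin{enumerate}
\item $\phi_i(\lambda_i-)\le x_i\le\phi_i(\lambda_i)$ for each node $i$, and
\item each arc $e=(i,j)$ has $y_e=c_e$ if $\lambda_i<\lambda_j$, and $y_e=0$ if $\lambda_i>\lambda_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
With a finite vector $\pi$ in place of $\lambda$, these are the Karush--Kuhn--Tucker conditions. Sufficiency follows by replacing infinite prices by finite numbers of large absolute value.

Conversely, let $(x,y)$ be optimal with multipliers $\pi$, and write
\[
E(S,q)=\bigl(c(S)+x(S)\bigr)+\sum_{i\in S}\bigl(\phi_i(q)-x_i\bigr).
\]
The set $\{i:\pi_i>q\}$ makes the first summand zero and minimizes the second. By \eqref{eq_slack}, every minimizer of $E(\cdot,q)$ must do both. Applied to $S(q)$ for all $q$, the first property gives condition~2. The second gives $\phi_i(q)\le x_i$ for $q<\lambda_i$ and $\phi_i(q)\ge x_i$ for $q\ge\lambda_i$, which is condition~1.
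\end{proof}

\subsection{Systems of terms}

Our recursion requires a slightly larger class of functions than \eqref{eq_energy}. Consider a function $T(S,q)$ of a subset $S$ of a finite node set and a real number $q$. We call it \emph{monotone} if it is right-continuous and piecewise affine in $q$, with finitely many pieces, and if
\begin{equation}\label{eq_exchange}
T(S\cap S',q)+T(S\cup S',p)\le T(S,q)+T(S',p)\qquad\text{for all }S,S'\text{ and }p\le q .
\end{equation}
Two examples are the contribution $c_e\cdot[i\notin S,\,j\in S]$ of an arc $e=(i,j)$, and $\rho(q)\cdot[i\in S]$ for a non-decreasing, right-continuous, piecewise affine function $\rho$. To \emph{fix node $i$ at price $\lambda$} means to replace $T$ by the function on the other nodes that equals $T(S\cup\{i\},q)$ for $q<\lambda$ and $T(S,q)$ for $q\ge\lambda$. The following facts are standard in parametric submodular minimization \cite{Topkis}.

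\begin{lemma}\label{lemma_basic}
Monotonicity is preserved by taking sums, by minimizing over the membership of some nodes, and by fixing a node at a price in $[-\infty,+\infty]$. A monotone function has for each $q$ a smallest minimizer $S(q)$, and these sets have the form \eqref{eq_prices}.
\end{lemma}
\begin{proof}
The claim for sums is clear. For partial minimization, apply \eqref{eq_exchange} to optimal extensions of $S$ and $S'$. For fixing, note that if $i$ is added at $q$, then it is also added at every $p\le q$.

Let $S$ be a minimizer at $q$ and $S'$ one at $p\le q$. By \eqref{eq_exchange}, $S\cap S'$ is a minimizer at $q$. Thus smallest minimizers exist and $S(q)\subseteq S(p)$. Finally, $S(q+\epsilon)$ is constant for small $\epsilon>0$. By right-continuity it is a minimizer at $q$, and so it equals $S(q)$.
\end{proof}

A \emph{system} is a list of monotone functions, called \emph{terms}, each of which involves $O(1)$ nodes. We denote their sum by $E$, and the prices of the system are those of $E$. The \emph{width} of the system is the treewidth of the graph in which two nodes are adjacent if they share a term. The system has \emph{complexity} $d\ge2$ if each term has the following two properties:
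\begin{itemize}
\item a superset of its breakpoints is stored in $O(1)$ sorted arrays of length at most $d$;
\item for any $q$, the affine functions that describe it just to the right of $q$ can be found in $O(\log d)$ time.
\end{itemize}
Fixing a node in a term takes $O(1)$ time, as we only record the price as one more array of length one. This happens at most once for each of the $O(1)$ nodes of the term, so repeated fixing preserves complexity $d$ with uniform constants.

The function \eqref{eq_energy} is the sum of a system of $O(N)$ terms of width at most $\omega$ and complexity $2$. Indeed, $\phi_i$ is a sum of non-decreasing functions with at most two breakpoints each, one for every sloped piece and every jump, plus a constant.

It is convenient to make all prices finite. Choose $q_0$ below and $q_1$ above all breakpoints. For each node $i$, add the term $\rho(q)\cdot[i\in S]$, where $\rho$ equals $-\Gamma$ below $q_0$, zero on $[q_0,q_1)$, and $\Gamma$ from $q_1$ on, with $\Gamma>\sum_e c_e+\sup_{i,q}|\phi_i(q)|$. This turns the prices $-\infty$ and $+\infty$ into $q_0$ and $q_1$ and leaves the others unchanged. From now on, all systems given to our algorithms have bounded width and have their prices in a known finite interval $(q_-,q_+]$.

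\subsection{Clusters and tables}

The \emph{boundary} $\partial X$ of a set $X$ of terms consists of the nodes that occur both in $X$ and in a term outside $X$. We use the following version of Frederickson's multilevel partitions \cite{Fred97}.

\begin{lemma}\label{lemma_tree}
For a system of $M$ terms, one can construct in $O(M)$ time a rooted tree of sets of terms, called \emph{clusters}, on levels $0,\dots,H$ with $1\le H=O(\log M)$, such that:
\begin{enumerate}
\item the clusters on each level partition the terms, with empty clusters allowed;
\item each cluster on level $0$ has at most one term, and every other cluster is the union of its one or two children;
\item level $h$ has $O(0.9^hM)$ clusters;
\item each cluster has a boundary of $O(1)$ nodes, which is listed explicitly.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app_tree}.
\end{proof}

On level $0$, we enlarge $\partial X$ to contain all nodes of the term. The \emph{table} of a cluster $X$ is
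\[
F_X(\sigma,q):=\min\Bigl\{\sum_{T\in X}T(S,q)\ :\ S\cap\partial X=\sigma\Bigr\},\qquad\sigma\subseteq\partial X,
\]
where each term sees only its own nodes. Tables are monotone by Lemma~\ref{lemma_basic}. Let $I_X$ consist of the nodes that lie in the boundary of a child of $X$ but not in $\partial X$. Then
\begin{equation}\label{eq_dp}
F_X(\sigma,q)=\min_{\tau\subseteq I_X}\ \sum_{X'\text{ child of }X}F_{X'}\bigl((\sigma\cup\tau)\cap\partial X',q\bigr).
\end{equation}
Hence, for a given $q$, a table follows from those of the children in $O(1)$ time.

\section{A breakpoint search algorithm for a single block}\label{sec_search}

A \emph{block} is a set $B$ of terms with $|\partial B|=O(1)$. Its table $F_B$ is defined as for a cluster. In this section we locate an unknown number among the breakpoints of $F_B$ without computing all of them.

\begin{lemma}\label{lemma_search}
Let $B$ be a block of $k$ terms of complexity $d$, and let $\theta$ be an unknown number in a given interval $(a,b]$. There is a procedure with the following properties.
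\begin{enumerate}
\item It asks $O(\log(kd))$ questions of the form ``is $\theta\le q$?'' with $a<q<b$, and supplies the table $F_B(\cdot,q)$ with each question. It sets $b:=q$ on the answer yes and $a:=q$ on the answer no.
\item On termination, it supplies affine functions that describe $F_B$ on $[a,b)$, and the table $F_B(\cdot,b)$.
\item Its total running time is $O(k\log^2d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma_tree} to $B$, and add to the boundary of each cluster the nodes of $\partial B$ that occur in it. The table of the root is then $F_B$. A cluster will be called \emph{settled} once we have affine functions for its table on the current interval $[a,b)$. It is \emph{ready} if it is not settled but all its children are.

Each ready cluster has \emph{candidates} in the open interval $(a,b)$. On level $0$, these are the stored breakpoints of the term. On higher levels, they are the crossing points of the affine functions compared in \eqref{eq_dp}, and their number is at most a constant $D\ge1$. In both cases they form $O(1)$ sorted lists. A ready cluster without candidates has an affine table on $(a,b)$, and by right-continuity on $[a,b)$. We settle such a cluster immediately.

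Give each candidate on level $h$ the weight $(2D)^{-h}$, and let $\Phi$ be the total weight. In one round, take the median of each nonempty list and weight it by the total weight of that list. Let $q$ be the weighted median of these medians, which can be found in linear time by selection \cite{BFPRT}. Compute $F_B(\cdot,q)$ by evaluating the unsettled clusters from the bottom up. Then ask the question, shorten the lists by binary search, and settle clusters where possible. A round takes $O(\log d)$ time per unsettled cluster.

Either answer removes candidates of total weight at least $\Phi/4$. A cluster on level $h$ that is newly ready at the end of the round adds weight at most
\[
D(2D)^{-h}=\tfrac12(2D)^{-(h-1)}.
\]
Some proper descendant of it lost a candidate in this round, and distinct ready clusters have no common descendants. So the added weight is at most half the removed weight, and $\Phi$ is multiplied by at most $7/8$. Initially $\Phi=O(kd)$, and $\Phi\ge(2D)^{-H}$ as long as the root is unsettled. This bounds the number of rounds by $O(\log(kd))$.

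Every unsettled cluster is ready or has a ready descendant. After $r$ rounds, the number of unsettled clusters on level $h$ is therefore
\[
O\Bigl(\min\bigl\{0.9^hk,\ (2D)^h(7/8)^rkd\bigr\}\Bigr).
\]
The second expression falls below the first after $O(h+\log d)$ rounds and decreases geometrically. Hence all rounds together take time
\[
O\Bigl(\log d\sum_{h\ge0}(h+\log d)\,0.9^hk\Bigr)=O(k\log^2d).
\]
Finally, $F_B(\cdot,b)$ is computed directly in $O(k\log d)$ time.
\end{proof}

\section{An initial $O(N\log^*N)$ time algorithm}\label{sec_initial}

We now run the search of Section~\ref{sec_search} in many blocks simultaneously. Answering one question in the obvious way would require evaluating all blocks at the value in question, which is too expensive. Section~\ref{sec_compare} shows that the tables that the searches have already supplied are sufficient. Sections~\ref{sec_sweep} and~\ref{sec_book} turn this into an algorithm, and Section~\ref{sec_rec} applies it recursively.

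\subsection{Notation}

Consider a system of $M$ terms of complexity $d$, where $M$ exceeds a suitable constant. Construct the tree of Lemma~\ref{lemma_tree}, and take as blocks the clusters on level $\lceil20\log\log M\rceil$. Since $0.9^{20}<1/8$, there are
\begin{equation}\label{eq_blocks}
m=O(M/\log^3M)\text{ blocks, each with at most }2\log^{20}M\text{ terms.}
\end{equation}
The blocks and their ancestors form the \emph{upper tree}, which has $O(M/\log^3M)$ clusters. Let $\cK$ be the union of the boundaries of the blocks. We call its elements \emph{connectors}, and our first goal is to find their prices.

For $\sigma\subseteq\cK$ and a vector $\psi$ with one \emph{trial value} $\psi_B$ per block, let
\[
G(\sigma,\psi):=\sum_BF_B(\sigma\cap\partial B,\psi_B).
\]
We write $G(\sigma,q)$ if all trial values equal $q$. In that case $G(\sigma,q)$ is the minimum of $E(S,q)$ subject to $S\cap\cK=\sigma$. So the smallest minimizer of $G(\cdot,q)$ is $S(q)\cap\cK$.

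The algorithm maintains a number $t$ and a set $\cA\subseteq\cK$ of \emph{active} connectors. A block \emph{touches} a set of connectors if its boundary meets that set, and it is \emph{live} if it touches $\cA$. Let $Y$ be the smallest minimizer of $G(\cdot,\psi)$ among the subsets of $\cA$, and let
\[
Z:=\cA\setminus Y .
\]
Blocks that are not live only add a constant to this minimization and can be ignored.

\subsection{Comparing prices with trial values}\label{sec_compare}

\begin{lemma}\label{lemma_compare}
Suppose that $\lambda_i\le t$ for all $i\in\cK\setminus\cA$ and that $\psi_B\ge t$ for all live blocks.
\begin{enumerate}
\item Every $i\in Y$ has $\lambda_i>t$.
\item If $Z\ne\emptyset$, then every $i\in Z$ has $\lambda_i\le q^*$, where $q^*:=\max\{\psi_B: B\text{ touches }Z\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For part~1, let $\sigma:=S(t)\cap\cK$, which is a subset of $\cA$. Summing \eqref{eq_exchange} over the live blocks gives
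\[
G(Y\cap\sigma,\psi)+G(Y\cup\sigma,t)\le G(Y,\psi)+G(\sigma,t).
\]
Since $\sigma$ minimizes $G(\cdot,t)$, we get $G(Y\cap\sigma,\psi)\le G(Y,\psi)$. The minimality of $Y$ implies $Y\subseteq\sigma$.

For part~2, let $\sigma:=S(q^*)\cap\cK$. This is a subset of $\cA$ because $q^*\ge t$. We claim that
\[
G(\sigma\cap Y,q^*)+G(\sigma\cup Y,\psi)\le G(\sigma,q^*)+G(Y,\psi),
\]
and check this block by block. If $B$ touches $Z$, then $\psi_B\le q^*$ and \eqref{eq_exchange} applies. Otherwise $\sigma\cap\partial B\subseteq\cA\cap\partial B=Y\cap\partial B$, and $B$ contributes equally to both sides whatever its trial value is. This proves the claim.

As $\sigma\cup Y\subseteq\cA$, we have $G(\sigma\cup Y,\psi)\ge G(Y,\psi)$. Thus $\sigma\cap Y$ minimizes $G(\cdot,q^*)$. The minimality of $\sigma$ gives $\sigma\subseteq Y$, so $Z$ is disjoint from $S(q^*)$.
\end{proof}

\subsection{Computing the prices of the connectors}\label{sec_sweep}

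Every live block $B$ runs the procedure of Lemma~\ref{lemma_search} for the unknown number
\[
\theta_B:=\min\{\lambda_i:i\in\partial B\cap\cA\},
\]
with current interval $(a_B,b_B]$. A question about a value below $t$ is answered with no at once. If a question about a value $q\ge t$ is pending, we call $B$ \emph{waiting} and set $\psi_B:=q$. If the search has terminated, we call $B$ \emph{finished} and let $\psi_B:=t$, so that this trial value moves with $t$.

Algorithm~\ref{alg_sweep} coordinates the searches. It uses a next \emph{event} $t'>t$, which we construct in Section~\ref{sec_book}. For now we need only two properties of it:
\begin{itemize}
\item $t'$ is at most $\psi_B$ for each waiting block and at most $b_B$ for each finished block;
\item $Y$ does not change if $t$ is replaced by any value in $[t,t')$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Computing the prices of the connectors.}\label{alg_sweep}
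\begin{algorithmic}[1]
\STATE $t:=q_-$; $\cA:=\cK$; start a search on $(t,q_+]$ in every live block
\WHILE{$\cA\ne\emptyset$}
\IF{$Z\ne\emptyset$ and $q^*>t$}
\STATE (a) Answer yes to a waiting block $B$ that touches $Z$ and has $\psi_B=q^*$
\ELSIF{$Z\ne\emptyset$}
\STATE (b) Record $\lambda_i=t$ for all $i\in Z$ and remove these nodes from $\cA$. In each block that touches them, abandon the search and, if the block is still live, start a new one on $(t,q_+]$
\ELSIF{some waiting block $B$ has $\psi_B=t$}
\STATE (c) Answer no to $B$
\ELSE
\STATE (d) Increase $t$ to the next event $t'$
\ENDIF
\STATE Run each affected search until it is waiting or finished; update $Y$ and $Z$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma_correct}
All answers given and all prices recorded by Algorithm~\ref{alg_sweep} are correct. At the start of each iteration, the table $F_B(\cdot,\psi_B)$ of each live block is available in $O(1)$ time.
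\end{lemma}
\begin{proof}
We show along with the claim that the following invariants hold:
\begin{itemize}
\item inactive connectors have prices at most $t$, and active ones have prices at least $t$;
\item each live block satisfies $a_B\le t$ and $a_B<\theta_B\le b_B$.
\end{itemize}
They hold initially, and they justify the immediate answers to questions below $t$.

In case (a), a block attaining $q^*>t$ must be waiting. Its boundary contains some $i\in Z$, and part~2 of Lemma~\ref{lemma_compare} gives $\theta_B\le\lambda_i\le q^*=\psi_B$.

In case (b) we have $q^*=t$, so part~2 and the invariants give $\lambda_i=t$ on $Z$. By part~1, the connectors that stay active have prices strictly above $t$. Hence the new searches start with valid intervals. For the other blocks, $\theta_B$ is unchanged.

In case (c) we have $Y=\cA$, and part~1 gives $\theta_B>t=\psi_B$. In case (d), part~1 applies to each value in $[t,t')$, so all active prices are at least $t'$.

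The answer no is given only for values up to $t$, which preserves $a_B\le t$. In particular, $t\in[a_B,b_B]$ for each finished block, and Lemma~\ref{lemma_search} provides all required tables.
\end{proof}

\subsection{Updating the bookkeeping information}\label{sec_book}

\begin{lemma}\label{lemma_sweep}
Algorithm~\ref{alg_sweep} can be implemented to run in $O(M\log^2d)$ time.
\end{lemma}
\begin{proof}
A block restarts its search only when one of its $O(1)$ boundary nodes becomes inactive. By Lemma~\ref{lemma_search}, all searches together take $O(M\log^2d)$ time.

We say that a block is \emph{updated} when it receives an answer, when it is affected by case (b), or when it is finished and $t$ reaches $b_B$. The total number of updates is $U=O(m\log(Md))$. Between updates, each entry of $F_B(\cdot,\psi_B)$ is a known affine function of $t$, which is constant for a waiting block.

\emph{Stored information.} We evaluate \eqref{eq_dp} on the upper tree, using the tables $F_B(\cdot,\psi_B)$ at live blocks and zero at the others. We allow only $\sigma\subseteq\partial X\cap\cA$ and $\tau\subseteq I_X\cap\cA$. For each entry $(X,\sigma)$, we store the smallest optimal choice $\tau$ at the current $t$, and the affine function of $t$ that this choice yields. Following the choices down from the root gives $Y$. Indeed, the choice at the root is the restriction of $Y$ to $I_X$, and once it is made the problems of the children are independent.

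For each entry we also store whether the solution it represents omits an active boundary node of some block below $X$. Among the waiting blocks for which this happens, we store one with the largest trial value. All this information is computed from the children in $O(1)$ time. The root then tells us whether $Z$ is empty and provides the block for case (a) if there is one. In case (b), we list the blocks that touch $Z$ in $O(H)$ time each, and each of them is updated. After an update, only the $O(H)$ ancestors of the block have to be recomputed.

\emph{Events.} Let $\tau$ be the stored choice of an entry. Every proper subset of $\tau$ is strictly worse at $t$. The \emph{failure time} of the entry is the first value above $t$ at which the affine function of such a subset meets that of $\tau$, or $+\infty$ if there is none. Let $t'$ be the minimum of all failure times, all trial values of waiting blocks, and all values $b_B$ of finished blocks. We maintain these three minima in every subtree, which also detects case (c). In case (d) we have $b_B\ge\theta_B>t$ for all live blocks by Lemma~\ref{lemma_compare}, and so $t'>t$.

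As long as no block below $X$ is updated, each trial value below $X$ is either constant or equal to $t$. The expression minimized in \eqref{eq_dp} is then a monotone function of $(\tau,t)$. By Lemma~\ref{lemma_basic}, the smallest optimal choice can only shrink as $t$ grows. Induction from the blocks upward now shows that all stored choices and functions stay valid on $[t,t')$. Thus $t'$ has the two properties used in Section~\ref{sec_sweep}.

On moving to $t'$, we recompute from the bottom up the updated blocks, the clusters with failure time $t'$, and their ancestors. The information at all other clusters remains valid.

\emph{Number of failures.} Suppose that an entry of $X$ fails at $t'$ and that no block below $X$ is updated by the move to $t'$. Then all tables below $X$ are continuous at $t'$, so the stored functions still give their values there. A proper subset of the stored choice is now equally good, and therefore the smallest optimal choice shrinks strictly.

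A cluster has $O(1)$ entries, each with a choice of $O(1)$ nodes. It thus has $O(1)$ failures between consecutive updates below it. Every update lies below $O(H)$ clusters, so the total number of failures is $O(M/\log^3M+UH)$. Each costs $O(H)$ time.

Each iteration of type (a), (b), or (c) causes an update. Each iteration of type (d) ends in a failure, in an update, or at the trial value of a waiting block, and in the last case the next iteration is not of type (d). By \eqref{eq_blocks}, the time spent outside the searches is
\[
O(M+UH^2)=O\bigl(M+m\log(Md)\log^2M\bigr)=O(M\log d).\qedhere
\]
\end{proof}

\subsection{Computing the remaining prices}\label{sec_rec}

\begin{lemma}\label{lemma_logstar}
All prices of a system of $M$ terms of complexity $d$ can be computed in $O(M\log^2d\,(1+\log^*M))$ time.
\end{lemma}
\begin{proof}
If $M$ is bounded by a constant, then $S(q)$ can be found by enumeration in $O(\log d)$ time. For each node, binary searches in the breakpoint arrays give an interval $(a,b]$ that contains its price and has no breakpoint in its interior. The price is $b$ or one of the $O(1)$ crossing points of the functions $E(S,\cdot)$ in $(a,b)$, and we test these. This takes $O(\log^2d)$ time.

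Otherwise, run Algorithm~\ref{alg_sweep} and fix every connector at its price in all terms. For each $q$, this restricts the minimization to sets that agree with $S(q)$ on $\cK$. The smallest minimizer is still $S(q)$, so the prices of the other nodes do not change. The blocks no longer share nodes, and we treat them recursively as separate systems. Their width does not increase, and their complexity is still $d$.

By Lemma~\ref{lemma_sweep}, each level of the recursion takes $O(M\log^2d)$ time. By \eqref{eq_blocks}, there are $O(1+\log^*M)$ levels.
\end{proof}

\section{A fast $O(N\log\log^*N)$ time algorithm for QRAP-NET}\label{sec_fast}

\subsection{Merging terms in advance}

The bound of Lemma~\ref{lemma_logstar} is linear in the number of terms but only polylogarithmic in their complexity. We therefore merge small groups of terms before applying it.

\begin{lemma}\label{lemma_fast}
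All prices of a system of $M$ terms of complexity $O(1)$ can be computed in $O(M\log\log^*M)$ time.
\end{lemma}
\begin{proof}
We may assume that $M$ is large. Let $\ell:=\log^*M$ and $h:=\lceil20\log\ell\rceil$, and construct the tree of Lemma~\ref{lemma_tree}.

The table of a cluster with $k$ terms has $O(k)$ breakpoints. To see this, fix $\sigma$. The smallest optimal extension of $\sigma$ shrinks as $q$ grows, so it changes $O(k)$ times. Between these changes and the breakpoints of the terms, $F_X(\sigma,\cdot)$ is affine.

We compute the tables on levels $0,\dots,h$ completely, as sorted arrays of pieces. For one cluster, we merge the arrays of its children, apply \eqref{eq_dp} on each resulting interval, and delete the points that are not breakpoints. This takes $O(M)$ time per level and $O(M\log\ell)$ time in total.

The tables on level $h$ form a new system of $O(M/\ell^3)$ terms of complexity $O(\ell^{20})$. Its width is bounded, since the sets $\partial X$ on level $h$ and $\partial X\cup I_X$ above it are the bags of a tree decomposition. Its sum arises from $E$ by minimizing over the nodes that are in no boundary on level $h$, so each remaining node keeps its price. Lemma~\ref{lemma_logstar} finds these prices in time
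\[
O\bigl((M/\ell^3)\cdot\log^2\ell\cdot\ell\bigr)=O(M).
\]

Fixing these nodes in the original system leaves independent systems of $O(\ell^{20})$ terms and complexity $O(1)$. Lemma~\ref{lemma_logstar} solves all of them in $O(M\log^*\ell)$ time.
\end{proof}

\subsection{Recovering the optimal solution}

If the costs are strictly convex, as in QRAP-NC, then each $\phi_i$ is continuous. For a feasible instance, Lemma~\ref{lemma_opt} then gives $x_i=\phi_i(\lambda_i)$ directly. To obtain $y$, and to resolve ties on linear pieces, we need one feasible flow. Flows in networks of bounded treewidth can be computed in linear time \cite{HKNR}, and we include a proof of the version we use.

\begin{lemma}\label{lemma_flow}
On a network of bounded treewidth, one can find a feasible solution to the constraints of QRAP-NET, or detect that there is none, in $O(N)$ time. If all bounds are integers, the solution found is integral.
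\end{lemma}
\begin{proof}
See Appendix~\ref{app_flow}.
\end{proof}

\subsection{Integer variables}

Assume that the instance is feasible, that all bounds are integers, and that the costs are strictly convex. Let $\hat f_i$ be the linear interpolation of $f_i$ between consecutive integers. For the costs $\hat f_i$, the conditions of Lemma~\ref{lemma_opt} are integer bounds on $x$ and $y$. By Lemma~\ref{lemma_flow}, the interpolated problem therefore has an integral optimal solution, and this solution is optimal for the integer problem.

The functions $\hat f_i$ may have very many pieces, but only $O(|\cN|)$ of them matter. Let $\mu$ and $\nu$ be the prices of \eqref{eq_energy} when every $\phi_i$ is replaced by $\phi_i-1$ and by $\phi_i+1$, respectively.

\begin{lemma}\label{lemma_int}
Every optimal solution to the interpolated problem satisfies
\[
\phi_i(\nu_i)-1\le x_i\le\phi_i(\mu_i)+1,\qquad i\in\cN .
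\]
The total length of these intervals is at most $4|\cN|$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app_int}.
\end{proof}

\subsection{Time complexity}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We test feasibility by Lemma~\ref{lemma_flow} and compute the prices of \eqref{eq_energy} by Lemma~\ref{lemma_fast}. We then impose the conditions of Lemma~\ref{lemma_opt} as bounds on $x$ and $y$. Since an optimal solution exists, a second application of Lemma~\ref{lemma_flow} finds a solution that meets these bounds, and this solution is optimal. The prices take $O(N\log\log^*N)$ time and all other steps take $O(N)$ time.

For integer variables, we first compute $\mu$ and $\nu$ by Lemma~\ref{lemma_fast}. We intersect each interval of Lemma~\ref{lemma_int} with $[l_i,u_i]$ and round its endpoints inward, which keeps all integral optimal solutions. On these intervals the functions $\hat f_i$ have $O(|\cN|)$ pieces in total, and they can be listed in $O(N)$ time. Applied to this instance, the algorithm of the first paragraph returns an integral optimal solution.
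\end{proof}

\section{Conclusions}\label{sec_concl}

We have shown that quadratic resource allocation can be solved deterministically in $O(N\log\log^*N)$ time under nested constraints, and more generally under network constraints of bounded treewidth.

The result carries over to the dual problem. Let $g_i$ be continuous convex piecewise quadratic functions on an interval $[q_0,q_1]$, and use their right derivatives as the functions $\phi_i$ in \eqref{eq_energy}. For $z\in[q_0,q_1]^{\cN}$ we have
\[
\sum_i g_i(z_i)+\sum_{e=(i,j)}c_e\max(0,z_j-z_i)=\sum_ig_i(q_0)+\int_{q_0}^{q_1}E(\{i:z_i>q\},q)\,dq .
\]
The prices, clipped to $[q_0,q_1]$, minimize the integrand for every $q\in[q_0,q_1)$. Hence Lemma~\ref{lemma_fast} also solves this total variation problem on graphs of bounded treewidth.

We have not obtained a linear bound for QRAP-NET, and it would be interesting to know whether the last factor can be removed. Our contribution concerns worst-case complexity only. The tables grow exponentially with the treewidth, and we have not implemented the algorithm. For a single battery and a short horizon, we expect the method of \cite{SHG} to remain faster in practice.

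\appendix

\section{Proofs of Lemmas~\ref{lemma_tree}, \ref{lemma_flow}, and~\ref{lemma_int}}

\subsection{Proof of Lemma~\ref{lemma_tree}}\label{app_tree}

For fixed $w$, a tree decomposition of width at most $w$ of a graph of treewidth at most $w$ can be found in linear time \cite{Bodlaender}. Take such a decomposition of the graph of the system, with $O(M)$ bags. The nodes of a term form a clique and thus lie in a common bag. After rooting the decomposition, we find one by taking for each of these nodes its highest bag, and then the deepest of those bags. Attach to it a new leaf bag that holds the nodes of the term, and assign the term to this leaf. Replace bags of degree above three by paths of copies. The result is a tree with $O(M)$ vertices and maximum degree at most three. Its vertices are the clusters on level $0$.

To form the next level, choose a maximal matching among the edges that have an endpoint of degree at most two, and contract it. The maximum degree stays at most three. In a tree with $r\ge2$ vertices and maximum degree at most three, more than $r/2$ vertices have degree at most two. By maximality, each of them is matched or adjacent to a matched vertex. A matching edge accounts in this way for at most five vertices, so the matching has at least $r/10$ edges. This gives the bounds on the level sizes, the height, and the running time.

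Each cluster corresponds to a subtree with at most three outgoing edges. A boundary node must lie in the bags at both ends of one of these edges, so the boundary has at most $3(w+1)$ nodes. To list the boundaries, we store for each boundary node the number of terms of the cluster in which it occurs. These counts are obtained from those of the children in $O(1)$ time, and a node is dropped when its count reaches its total number of occurrences.\qed

\subsection{Proof of Lemma~\ref{lemma_flow}}\label{app_flow}

Add one node with an arc to each $i\in\cN$, and give this arc the bounds $l_i,u_i$. The treewidth grows by at most one, and the task becomes that of finding a circulation. We may assume that $L_e\le U_e$ for all arcs. For each arc $e=(i,j)$, take the term
\[
U_e\cdot[i\in S,\,j\notin S]-L_e\cdot[i\notin S,\,j\in S],
\]
which is submodular and independent of $q$. Compute the tree of Lemma~\ref{lemma_tree} and all tables $F_X$ in $O(N)$ time.

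Consider the flows on the arcs of $X$ that respect the bounds and are conserved outside $\partial X$. Hoffman's circulation theorem (see \cite{Schrijver}) states that a vector with sum zero is the net outflow of a flow within given bounds if and only if its sum over each node set is at most the sum of the upper bounds of the leaving arcs minus the sum of the lower bounds of the entering arcs. Hence the net outflow vectors of our flows form the set
\[
P_X=\bigl\{z\in\mathbb{R}^{\partial X}:z(\partial X)=0,\ z(\sigma)\le F_X(\sigma)\text{ for all }\sigma\subseteq\partial X\bigr\}.
\]
The root has an empty boundary, so a circulation exists if and only if its single table entry is non-negative. Suppose this is the case. Then every $P_X$ is nonempty. Taking none or all of the nodes of $X$ shows that $F_X(\emptyset)$ and $F_X(\partial X)$ are at most zero, so both equal zero. Thus $P_X$ is the base polytope of the submodular function $F_X$.

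We now choose vectors $z_X\in P_X$ from the root downward, extending vectors by zeros where needed. An only child inherits the vector of its parent. For two children $X_1,X_2$, choose a vertex $z_{X_1}$ of the nonempty polytope $P_{X_1}\cap(z_X-P_{X_2})$ and put $z_{X_2}:=z_X-z_{X_1}$. This polytope has a description of constant size, so the step takes $O(1)$ time. On level $0$, the vectors give the arc flows.

Finally, the intersection of the base polytopes of two integer-valued submodular functions has integral vertices \cite{Edmonds}. Reflections and integer translates of such base polytopes are again of this kind. So for integer bounds, all chosen vectors are integral.\qed

\subsection{Proof of Lemma~\ref{lemma_int}}\label{app_int}

In this proof we use the original prices, which may be infinite. Let $\hat\phi_i$ and $\hat\lambda$ belong to the costs $\hat f_i$. By convexity, $\hat\phi_i(q)$ equals $\lfloor\phi_i(q)\rfloor$ or $\lceil\phi_i(q)\rceil$, and so $\phi_i-1\le\hat\phi_i\le\phi_i+1$. Increasing the node contributions in \eqref{eq_energy} can only shrink the smallest minimizer, by the argument of Lemma~\ref{lemma_basic}. Hence $\nu\le\hat\lambda\le\mu$. Lemma~\ref{lemma_opt} and the continuity of $\phi_i$ now give
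\[
\phi_i(\nu_i)-1\le\hat\phi_i(\hat\lambda_i-)\le x_i\le\hat\phi_i(\hat\lambda_i)\le\phi_i(\mu_i)+1 .
\]

For the total length, let $\delta\in\{-1,+1\}$ and let $\pi$ be the prices for the functions $\phi_i+\delta$. Put $P:=\{i:\pi_i=+\infty\}$ and $Q:=\{i:\pi_i>-\infty\}$. By continuity, both $\{i:\pi_i\ge q\}$ and $\{i:\pi_i>q\}$ are minimizers at each finite $q$. Equating their values and summing over the distinct finite prices yields
\begin{equation}\label{eq_telescope}
\sum_{i\in Q\setminus P}\bigl(\phi_i(\pi_i)+\delta\bigr)=c(P)-c(Q).
\end{equation}
Let $x$ be feasible, so that $x(\cN)=0$ and \eqref{eq_slack} holds.

Take $\delta=-1$. For large $q$, the set $P$ is at least as good as the empty set, and so $\sum_{i\in P}(u_i-1)\le-c(P)$. Moreover, $\sum_{i\notin Q}(l_i-1)\le-x(Q)\le c(Q)$. Adding both to \eqref{eq_telescope} gives $\sum_i\phi_i(\mu_i)\le|\cN|$.

Take $\delta=+1$. For small $q$, the set $Q$ is at least as good as $\cN$, and so $\sum_{i\notin Q}(l_i+1)\ge c(Q)$. Moreover, $\sum_{i\in P}(u_i+1)\ge x(P)\ge-c(P)$. Adding both to \eqref{eq_telescope} gives $\sum_i\phi_i(\nu_i)\ge-|\cN|$.

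It follows that $\sum_i\bigl(\phi_i(\mu_i)-\phi_i(\nu_i)+2\bigr)\le4|\cN|$.\qed

\begin{thebibliography}{99}

\bibitem{BGH} J. Basch, L. J. Guibas, and J. Hershberger. Data structures for mobile data. \emph{J. Algorithms}, 31:1--28, 1999.

\bibitem{BGK} B. A. Berendsohn, E. Gorbachev, and L. Kozma. The sync heap: delete first, ask questions later. arXiv:2608.07134, 2026.

\bibitem{BFPRT} M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection. \emph{J. Comput. Syst. Sci.}, 7:448--461, 1973.

\bibitem{Bodlaender} H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25:1305--1317, 1996.

\bibitem{Cole} R. Cole. Slowing down sorting networks to obtain faster sorting algorithms. \emph{J. ACM}, 34:200--208, 1987.

\bibitem{Edmonds} J. Edmonds. Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

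\bibitem{FS} D. Fern\'andez-Baca and G. Slutzki. Optimal parametric search on graphs of bounded tree-width. \emph{J. Algorithms}, 22:212--240, 1997.

\bibitem{Fred91} G. N. Frederickson. Optimal algorithms for tree partitioning. In \emph{Proc. 2nd ACM-SIAM Symposium on Discrete Algorithms}, pages 168--177, 1991.

\bibitem{Fred97} G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and $k$ smallest spanning trees. \emph{SIAM J. Comput.}, 26:484--538, 1997.

\bibitem{FJ} G. N. Frederickson and D. B. Johnson. The complexity of selection and ranking in $X+Y$ and matrices with sorted columns. \emph{J. Comput. Syst. Sci.}, 24:197--208, 1982.

\bibitem{Fujishige} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.}, 5:186--196, 1980.

\bibitem{GGT} G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. \emph{SIAM J. Comput.}, 18:30--55, 1989.

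\bibitem{HKNR} T. Hagerup, J. Katajainen, N. Nishimura, and P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. \emph{J. Comput. Syst. Sci.}, 57:366--375, 1998.

\bibitem{HH} D. S. Hochbaum and S.-P. Hong. About strongly polynomial time algorithms for quadratic optimization over submodular constraints. \emph{Math. Program.}, 69:269--309, 1995.

\bibitem{KPR} V. Kolmogorov, T. Pock, and M. Rol\'inek. Total variation on a tree. \emph{SIAM J. Imaging Sci.}, 9:605--636, 2016.

\bibitem{Megiddo} N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. \emph{J. ACM}, 30:852--865, 1983.

\bibitem{SGH} M. H. H. Schoot Uiterkamp, M. E. T. Gerards, and J. L. Hurink. On a reduction for a class of resource allocation problems. arXiv:2008.11829, 2020.

\bibitem{SHG} M. H. H. Schoot Uiterkamp, J. L. Hurink, and M. E. T. Gerards. A fast algorithm for quadratic resource allocation problems with nested constraints. arXiv:2009.03880, 2020.

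\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Tamir} A. Tamir. A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks. \emph{Math. Program.}, 59:117--132, 1993.

\bibitem{Topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26:305--321, 1978.

\bibitem{VGJ} T. Vidal, D. Gribel, and P. Jaillet. Separable convex optimization with nested lower and upper constraints. \emph{INFORMS J. Optim.}, 1:71--90, 2019.

\end{thebibliography}

\end{document}
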